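# Mathematical Programs with Vanishing Constraints: the Weakest Constraint Qualification, its Complexity and the Partitions it Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dussault, Haddou & Migot describe M-stationarity through one non-linear program for each partition of the biactive set, and derive constraint qualifications from these programs. We study how far this approach can be taken. With $n$ variables and $q$ vanishing constraints, $\min\{2^q,2^n\}$ partitions, chosen independently of the objective, always suffice. An example with $n=q+1$, where every local minimum is M-stationary, needs all $2^q$. Under the strong exponential time hypothesis, no algorithm that computes M-multipliers improves the base 2 in $2^n$, even under the cone-continuity property MPVC-CCP. For linear constraints together with the equation $\|x\|^2=0$, the weakest constraint qualification for M-stationarity and MPVC-CCP are $\Pi_2^p$-complete, while MPVC-wGCQ and MPVC-CRSC are coNP-complete. In the same setting, the weakest qualification is $\Pi_2^p$-complete for complementarity constraints and NP-complete for switching constraints.

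**Keywords:** MPVC - MPCC - M-stationary point - constraint qualification - cone continuity - polynomial hierarchy

**AMS Subject Classification:** 90C30, 90C33, 90C46, 90C60

## 1 Introduction

A Mathematical Program with Vanishing Constraints has the form

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le0,\ h(x)=0,\ H_i(x)\ge0,\ G_i(x)H_i(x)\le0\ \ (i=1,\dots,q), \tag{MPVC}$$

with continuously differentiable data. The model comes from structural optimization [1]. Its local minima often fail to be KKT points, and M-stationarity [12] is a standard replacement.

In non-linear programming, the weakest constraint qualification is the Guignard condition, an equality between two convex cones [10]. Dussault, Haddou and Migot [8] look for its counterpart. They observe that a point is M-stationary exactly when it is a KKT point of one of the programs $MNLP_{A,B}$, indexed by the partitions of the biactive set. Imposing a classical qualification on each program gives their conditions MPVC-wGCQ and MPVC-CRSC. They also define MPVC-CCP, and they call a constraint system *regular* at a point if local minimality there implies M-stationarity for every objective. Regularity is by definition the weakest qualification.

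Several related results are known. M-stationarity holds under MPVC-GCQ [12], and a single partition then provides the multipliers [5]. Guo and Lin [11] study the weakest qualifications for complementarity constraints. Cone continuity [4] has been extended to M-stationarity in [3, 15] and recently in [20]. Tian and So [19] prove that testing stationarity of one given piecewise affine function is hard. We do not know of earlier results on the complexity of regularity, or on the number of partitions it requires.

This paper addresses both questions.

- **Partitions.** In the worst case, a regular system needs between $\min\{2^q,2^{n-1}\}$ and $\min\{2^q,2^n\}$ partitions (Corollary 4.1). The number is thus exactly $2^q$ when $q<n$.
- **Multipliers.** Under MPVC-wGCQ, one linear program computes the M-multipliers of a local minimum. Under MPVC-CCP the task is NP-hard, and the base 2 in $2^n$ is optimal under the strong exponential time hypothesis (Theorem 4.3).
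- **Recognition.** Every condition that follows from MPVC-CCP and makes local minima at least T-stationary is $\Pi_2^p$-hard (Corollary 5.1). No polynomial-time test applied to each partition expresses such a condition, unless the polynomial hierarchy collapses.

We refer throughout to the version of [8] dated February 5, 2018, and MPVC-CCP always means its Definition 3.6. Theorem 4.2 of that version presents MPVC-wGCQ as the weakest qualification. The proof given there establishes the characterization (2) below, which our examples show to be strictly weaker than MPVC-wGCQ.

Sections 2 and 3 collect the definitions. Section 4 counts the partitions and bounds the cost of finding multipliers. Section 5 treats the recognition problem, and Section 6 extends it to complementarity and switching constraints.

## 2 Non-linear Programming and Complexity

We write $\mathcal T_{\mathcal F}(x^*)$ for the tangent cone of a set $\mathcal F$ and $K^\circ$ for the polar of a cone $K$. The Guignard condition (GCQ) holds at a feasible point of a non-linear program if the tangent cone and the linearized cone $\mathscr L$ have the same polar.

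CRSC [2] holds if the gradients of the equality constraints, together with those of the active inequalities satisfying $-\nabla g_i(x^*)\in\mathscr L^\circ$, have constant rank near $x^*$. CRSC implies GCQ [2, 4].

We use the theorem of Gould and Tolle in its smooth form [17, Theorem 6.11]. It states that $y\in\mathcal T_{\mathcal F}(x^*)^\circ$ if and only if $y=-\nabla f(x^*)$ for some $C^1$ function $f$ with a local minimum on $\mathcal F$ at $x^*$.

From complexity theory we need the NP-completeness of 3-SAT and SUBSET SUM [9], and the following three statements.

(a) Given a 3-CNF formula $\varphi$, deciding whether $\forall\xi\,\exists\zeta\ \varphi(\xi,\zeta)$ is complete for $\Pi_2^p$, the second universal level of the polynomial hierarchy [18, 21].

(b) The *strong exponential time hypothesis* (SETH) [13] asserts that there is no $\varepsilon>0$ such that, for every $\kappa$, $\kappa$-SAT with $q$ variables is solvable in time $O(2^{(1-\varepsilon)q})$.

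(c) *Sparsification lemma* [14]. For all $\kappa$ and $\delta>0$ there is a constant $c$ with the following property. In time $2^{\delta q}\mathrm{poly}(q)$, a $\kappa$-CNF with $q$ variables can be written as a disjunction of at most $2^{\delta q}$ $\kappa$-CNFs in the same variables, each with at most $cq$ clauses.

## 3 MPVC: Stationarity, Partitions and Regularity

A *system* consists of the functions $(g,h,G,H)$ and a point $x^*$ of their feasible set $\mathcal Z$. The set $\mathcal I_g$ contains the active inequalities. In $\mathcal I^{0+},\mathcal I^{+0},\mathcal I^{-0},\mathcal I^{00}$, the superscripts are the signs of $G_i(x^*)$ and $H_i(x^*)$, in this order.

### 3.1 Stationary Points and Partitions

For a partition $\mathcal I^{00}=A\cup B$, the program $MNLP_{A,B}$ of [8] minimizes $f$ subject to

$$g\le0,\quad h=0,\quad G_i\le0\ (i\in\mathcal I^{0+}\cup A),\quad H_i=0\ (i\in\mathcal I^{+0}\cup B),\quad H_i\ge0\ (i\in\mathcal I^{-0}).$$

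Let $C(x)$ be the convex cone generated by the following gradients at $x$: $\nabla g_i$ $(i\in\mathcal I_g)$, $\pm\nabla h_i$, $\nabla G_i$ $(i\in\mathcal I^{0+})$, $\pm\nabla H_i$ $(i\in\mathcal I^{+0})$ and $-\nabla H_i$ $(i\in\mathcal I^{-0})$. Set

$$K_A(x):=C(x)+\operatorname{cone}\{\nabla G_i(x)\mid i\in A\}+\operatorname{span}\{\nabla H_i(x)\mid i\in B\},\qquad \mathscr P_M(x):=\bigcup_{A\subseteq\mathcal I^{00}}K_A(x).$$

The argument is omitted when $x=x^*$. By the Farkas lemma, $K_A$ is the polar of the linearized cone $\mathscr L_A$ of $MNLP_{A,B}$.

**Definition 3.1.** *The point $x^*$ is W-stationary if $y=-\nabla f(x^*)$ can be written as*

$$y=c+\sum_{i\in\mathcal I^{00}}\big(\lambda_i^G\nabla G_i-\lambda_i^H\nabla H_i\big),\qquad c\in C,\quad\lambda^G\ge0. \tag{1}$$

*It is T-stationary [7] if moreover $\lambda_i^G\lambda_i^H\le0$ on $\mathcal I^{00}$, and M-stationary [12] if moreover $\lambda_i^G\lambda_i^H=0$ on $\mathcal I^{00}$.*

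Thus M-stationarity means $-\nabla f(x^*)\in\mathscr P_M$ [8, Corollary 3.1].

### 3.2 Constraint Qualifications

**Definition 3.2** ([8]). *A system satisfies*

(a) *MPVC-wGCQ (resp. MPVC-CRSC) if every $MNLP_{A,B}$ satisfies GCQ (resp. CRSC) at $x^*$;*

(b) *MPVC-GCQ if $\mathcal T_{\mathcal Z}(x^*)^\circ=\mathscr L_{MPVC}^\circ$, where $\mathscr L_{MPVC}$ is the set of $d\in C^\circ$ with $\nabla H_i^Td\ge0$ and $(\nabla G_i^Td)(\nabla H_i^Td)\le0$ on $\mathcal I^{00}$;*

(c) *MPVC-CCP if $\limsup_{x\to x^*}\mathscr P_M(x)\subseteq\mathscr P_M$.*

*It is regular if $x^*$ is M-stationary for every $f$ that has a local minimum on $\mathcal Z$ at $x^*$.*

By the theorem of Gould and Tolle, regularity is equivalent to

$$\mathcal T_{\mathcal Z}(x^*)^\circ\subseteq\mathscr P_M. \tag{2}$$

**Definition 3.3.** *A family $\mathcal A$ of subsets of $\mathcal I^{00}$ is sufficient if $\mathcal T_{\mathcal Z}(x^*)^\circ\subseteq\bigcup_{A\in\mathcal A}K_A$. We denote by $N(n,q)$ the smallest integer such that every regular system with $n$ variables and $q$ vanishing constraints has a sufficient family of at most that size.*

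The programs of a sufficient family provide multipliers for every objective that is locally minimized at $x^*$. The next observation is essentially contained in [5].

**Proposition 3.1.** *Under MPVC-wGCQ or MPVC-GCQ, the family $\{\emptyset\}$ is sufficient.*

*Proof.* Near $x^*$, the feasible set of $MNLP_{\emptyset,\mathcal I^{00}}$ lies in $\mathcal Z$. So GCQ for this program gives $\mathcal T_{\mathcal Z}(x^*)^\circ\subseteq K_\emptyset$. Under MPVC-GCQ, the same inclusion follows from $\mathscr L_\emptyset\subseteq\mathscr L_{MPVC}$. □

### 3.3 A Class of Test Systems

By Proposition 3.1, several partitions are needed only when both Guignard-type conditions fail. We work with a class where this happens and where the tangent cone is known in advance.

**Definition 3.4.** *A system belongs to $\mathcal Q$ if $x^*=0$, one equality constraint is $\|x\|_2^2=0$, and all other constraint functions are linear forms with rational coefficients.*

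**Lemma 3.1.** *For a system in $\mathcal Q$:*

1. *regularity, MPVC-CCP and $\mathscr P_M=\mathbb R^n$ are equivalent;*
2. *MPVC-wGCQ, MPVC-CRSC and "$K_A=\mathbb R^n$ for all $A$" are equivalent.*

*Proof.* All the feasible sets involved equal $\{0\}$. Hence (2) reads $\mathscr P_M=\mathbb R^n$, and GCQ for $MNLP_{A,B}$ reads $K_A=\mathbb R^n$.

If $\mathscr P_M=\mathbb R^n$, MPVC-CCP is trivial. Conversely, let $y\in\mathbb R^n$. The gradient of $\|x\|_2^2$ at $ty$ is $2ty$, so $y\in\mathscr P_M(ty)$ for all $t>0$. MPVC-CCP then gives $y\in\mathscr P_M$.

If $K_A=\mathbb R^n$, the family in the definition of CRSC contains all active gradients and has rank $n$ near $0$. So CRSC holds, and CRSC implies GCQ. □

## 4 The Number of Partitions

### 4.1 A Bound by the Dimension

The first result needs no constraint qualification. It combines a bounded search tree with Carathéodory's theorem.

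**Theorem 4.1.** *For every system there is a family $\mathcal A$ with $|\mathcal A|\le\min\{2^q,2^n\}$ and $\mathscr P_M=\bigcup_{A\in\mathcal A}K_A$. It depends only on $n$ and on the linear dependences among the $\nabla H_i$, $i\in\mathcal I^{00}$.*

*Proof.* To a word $s\in\{0,1\}^n$ we associate a set $A(s)$. Start from $A=B=\emptyset$ and scan the indices $i\in\mathcal I^{00}$ in increasing order.

- If $\nabla H_i\in\operatorname{span}\{\nabla H_j\mid j\in B\}$, or if the word is exhausted, put $i$ in $A$.
- Otherwise read the next letter of $s$. Put $i$ in $B$ if it is $0$, and in $A$ if it is $1$.

Let $\mathcal A$ consist of the sets $A(s)$. The bound on its size is clear.

Fix $y\in\mathscr P_M$. We run the scan with no limit on the number of letters, and choose the letters so as to maintain the following property:

(P) $y\in K_{A'}$ for some partition $(A',B')$ that agrees with the decisions made so far.

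Property (P) holds at the start. If $\nabla H_i$ lies in the span of the $\nabla H_j$ with $j$ already in $B$, then $K_{A'}\subseteq K_{A'\cup\{i\}}$, so putting $i$ in $A$ preserves (P). Otherwise, we put $i$ in $B$ if this preserves (P). If it does not, then putting $i$ in $A$ preserves (P). We do so and call $i$ *forced*.

At the end, $y\in K_A$ and the $\nabla H_j$, $j\in B$, are linearly independent. Apply Carathéodory's theorem in the quotient of $\mathbb R^n$ by their span. It gives a representation of $y$ in $K_A$ with at most $n-|B|$ non-zero coefficients $\lambda_i^G$.

Every forced index $i$ has $\lambda_i^G>0$ in this representation. Indeed, $\lambda^G_i=0$ would give $y\in K_{A\setminus\{i\}}$. The corresponding partition agrees with all decisions made before $i$ and puts $i$ in $B$, which is impossible for a forced index.

So there are at most $n-|B|$ forced indices. One letter is read for each forced index and each element of $B$, hence at most $n$ in total. Completing these letters to a word $s$ of length $n$ gives $A=A(s)$. □

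### 4.2 A Regular System that Needs All Partitions

**Example 1.** Let $q\ge1$, $x=(x_0,\dots,x_q)$ and $x^*=0$. Consider

$$x\ge0,\qquad\sum_{i=1}^q(x_0-x_i)^2=0,\qquad G_i(x)=x_0-x_i,\quad H_i(x)=x_i\quad(i=1,\dots,q).$$

**Theorem 4.2.** *The system of Example 1 is regular. For each of its $2^q$ partitions there is a linear objective, minimized on $\mathcal Z$ at $0$, for which $0$ is a KKT point of the program of this partition and of no other.*

*Proof.* The set $\mathcal Z$ is the ray spanned by $(1,\dots,1)$. Therefore $\mathcal T_{\mathcal Z}(0)^\circ=\{y\mid\sum_{j=0}^qy_j\le0\}$.

A vector $y$ lies in $K_A$ if and only if there are $\lambda_i\ge0$ $(i\in A)$ with $y_i\le-\lambda_i$ and $y_0\le\sum_{i\in A}\lambda_i$. Thus

$$K_A=\Big\{y\ \Big|\ y_i\le0\ (i\in A),\quad y_0+\sum_{i\in A}y_i\le0\Big\}. \tag{3}$$

If $\sum_jy_j\le0$, then $y\in K_A$ for $A=\{i\ge1\mid y_i\le0\}$. This proves (2).

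Now fix $A$. Define $y_i=-q$ for $i\in A$, $y_i=1$ for $i\in B$, and $y_0=-\sum_{i\ge1}y_i$. The objective $f(x)=-y^Tx$ vanishes on $\mathcal Z$, and $y\in K_A$. Suppose that $y\in K_{A'}$. The sign conditions in (3) give $A'\subseteq A$. If $A'\ne A$, then

$$y_0+\sum_{i\in A'}y_i=q\,|A\setminus A'|-|B|\ge q-(q-1)>0,$$

which contradicts (3). □

**Corollary 4.1.** *For all $n,q\ge1$,*

$$\min\{2^q,2^{n-1}\}\le N(n,q)\le\min\{2^q,2^n\}.$$

*Proof.* The upper bound is Theorem 4.1. The lower bound is trivial for $n=1$. Otherwise take Example 1 with $\min\{q,n-1\}$ vanishing constraints, and add free variables or pairs $G_i=H_i=0$ as needed. □

By (3), none of the $2^q$ programs of Example 1 satisfies GCQ. The example also shows that these programs cannot determine regularity. Replace every $H_i$ by $-H_i$. Each $MNLP_{A,B}$ is unchanged apart from the signs of some equations, and $\mathscr P_M\ne\mathbb R^n$ is unchanged. However, $\mathcal Z$ becomes $\{0\}$, so (2) fails.

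### 4.3 Computing Multipliers under MPVC-CCP

Theorem 4.2 concerns families fixed in advance. The next result covers algorithms that may inspect the objective.

**Theorem 4.3.** *Consider the following task: given a system in $\mathcal Q$ that satisfies MPVC-CCP and a rational linear objective, compute M-multipliers at the minimum $0$. Let $L$ be the input length.*

1. *The task can be solved with at most $\min\{2^q,2^n\}$ linear programs.*
2. *It has no polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$.*
3. *Under SETH, it has no algorithm with running time $2^{(1-\varepsilon)n}\mathrm{poly}(L)$ for any $\varepsilon\in(0,1)$.*

*Proof.* The first statement follows from Theorem 4.1 and Lemma 3.1.

Let $\varphi$ be a CNF with $q$ variables. Split its clauses into groups $1,\dots,r$, and let $S_j$ be the set of variables that occur in group $j$. We use the $n=q+r+1$ unknowns $(x_0,\dots,x_q,t_1,\dots,t_r)$ and the pairs $G_i=x_0-x_i$, $H_i=x_i$. Besides the quadratic equation of Definition 3.4, we impose

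$$0\le x_i\le x_0,\qquad t_j\ge0,\qquad x_0\le\sum_jt_j.$$

For each $j$ and each $\alpha\in\{0,1\}^{S_j}$ that satisfies all clauses of group $j$, we also impose

$$t_j\le\sum_{i\in S_j:\ \alpha_i=0}x_i+\sum_{i\in S_j:\ \alpha_i=1}(x_0-x_i). \tag{4}$$

Identify $A$ with the assignment whose true variables are those in $A$. On $\mathscr L_A$ we have $x_i=x_0$ for $i\in A$ and $x_i=0$ for $i\in B$. The right-hand side of (4) is then $x_0$ times the Hamming distance on $S_j$ between $\alpha$ and $A$.

If $A$ satisfies $\varphi$, then (4) forces $t=0$, and hence $x_0=0$. So $\mathscr L_A=\{0\}$ and $K_A=\mathbb R^n$. If $A$ violates a clause of group $j$, then $\mathscr L_A$ contains a point with $x_0=t_j=1$ and all other $t_{j'}=0$. So the unit vector $e_0$ is not in $K_A$.

Take $f=-x_0$. If $\varphi$ is satisfiable, MPVC-CCP holds by Lemma 3.1. Any M-multipliers then give $e_0\in K_A$ for $A=\{i\mid\lambda_i^G>0\}$, and this $A$ satisfies $\varphi$. We can therefore decide satisfiability by running an algorithm for the task up to its time bound and checking the assignment obtained.

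With a 3-CNF and one clause per group, the construction is polynomial. This proves the second statement.

For the third, let $\delta=\varepsilon/4$ and apply the sparsification lemma to a $\kappa$-CNF. In each resulting formula, form groups of $\lceil c/\delta\rceil$ clauses, the last one possibly smaller. Then $n\le(1+\delta)q+2$, and each group contributes a number of inequalities (4) that is bounded independently of $q$. The total time is at most

$$2^{\delta q}\,2^{(1-\varepsilon)(1+\delta)q}\,\mathrm{poly}(q)\le2^{(1-\varepsilon/2)q}\,\mathrm{poly}(q).$$

Since $\kappa$ is arbitrary, this contradicts SETH. □

## 5 Complexity of the Weakest Constraint Qualification

We first locate the conditions that are imposed on each partition separately.

**Proposition 5.1.** *On $\mathcal Q$, deciding MPVC-wGCQ or MPVC-CRSC is coNP-complete.*

*Proof.* By Lemma 3.1, both conditions fail exactly when $\mathscr L_A\ne\{0\}$ for some $A$. For a given $A$, linear programming decides this.

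For hardness, take a SUBSET SUM instance $(a_1,\dots,a_q;b)$. Use $G_i=x_0-x_i$ and $H_i=x_i$, the constraints $0\le x_i\le x_0$ and $\sum_ia_ix_i=bx_0$, and the quadratic equation. Then $\mathscr L_A\ne\{0\}$ if and only if $\sum_{i\in A}a_i=b$. □

Regularity on $\mathcal Q$ asks instead that the cones $K_A$ cover the space together. This resembles the covering by complementary cones that defines Q-matrices [6].

**Example 2.** Let $x=(u,w)\in\mathbb R^2$, with $\|x\|_2^2=0$, $(G_1,H_1)=(u,w)$ and $(G_2,H_2)=(-u,w)$. Then $K_{\{1\}}$ and $K_{\{2\}}$ are opposite half-planes, and the other two cones are lines. So MPVC-CCP holds, although none of the four programs satisfies GCQ.

In particular, Definition 3.6 of [8] differs from requiring cone continuity of each program, and it does not imply MPVC-wGCQ. In this example, two constraints that share the function $H$ force a choice between their functions $G$. The following proof repeats this device.

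**Theorem 5.1.** *From a formula $\Phi=\forall\xi\,\exists\zeta\ \varphi(\xi,\zeta)$ with $\varphi$ a 3-CNF, one can construct in polynomial time a system in $\mathcal Q$, with coefficients in $\{0,\pm1\}$, such that:*

1. *if $\Phi$ is true, then $\mathscr P_M=\mathbb R^n$;*
2. *if $\Phi$ is false, there is a linear objective $f$ with $\|\nabla f\|_\infty=1$ such that $\|\nabla f+y\|_\infty\ge1$ for every $y$ of the form (1) with $\lambda_i^G\lambda_i^H\le0$ for all $i$.*

In the second case, no multipliers with the signs of T-stationarity give a smaller residual than the zero multipliers.

*Proof.* Let $\xi\in\{0,1\}^k$ and $\zeta\in\{0,1\}^l$, and let $\varphi$ have $m$ clauses. The unknown is $x=(u,v,w)\in\mathbb R^k\times\mathbb R^m\times\mathbb R^{2k+l}$. For a literal $\ell$, let $V_\ell(x)$ be the sum of the $v_c$ over the clauses $c$ that contain $\ell$. Consider the $2k+l$ pairs of linear forms

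$$(V_{\xi_j},-u_j),\quad(V_{\neg\xi_j},u_j)\quad(j\le k),\qquad(V_{\zeta_j},V_{\neg\zeta_j})\quad(j\le l). \tag{5}$$

The $p$-th pair $(a,a')$ gives two vanishing constraints, $(G,H)=(a,w_p)$ and $(G,H)=(a',w_p)$. The remaining constraints are $-v\le0$ and $\|x\|_2^2=0$.

Assume that $\Phi$ is true, and let $y=(y^u,y^v,y^w)$ be arbitrary. Set $\xi_j=1$ if $y_j^u\ge0$ and $\xi_j=0$ otherwise. Choose $\zeta$ such that $\varphi(\xi,\zeta)$ holds. In each pair (5), select the form of the true literal if there is one, and the form $\pm u_j$ otherwise. Put the selected constraints in $A$ and the others in $B$. We check the three blocks of coordinates.

- Each pair has one constraint in $B$, so $K_A$ contains the whole $w$-space.
- The gradients of the forms of the true literals add up to a vector of the $v$-space that is positive in every $v_c$. Together with the gradients of $-v\le0$, it generates the whole $v$-space.
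- The form $u_j$ is selected if $y_j^u\ge0$, and $-u_j$ is selected otherwise. So $(y^u,0,0)\in K_A$.

Hence $y\in K_A$.

Assume now that $\Phi$ is false. Fix $\xi$ such that $\varphi(\xi,\cdot)$ is unsatisfiable. Define $\bar y$ by $\bar y_j^u=2\xi_j-1$, $\bar y_c^v=1$ and $\bar y_p^w=-1$, and let $f(x)=-\bar y^Tx$. Suppose that some $y$ as in the statement satisfies $\|y-\bar y\|_\infty<1$. Then $y$ has the same strict signs as $\bar y$. Call a form in (5) *used* if its multiplier $\lambda^G$ is positive.

Since $y_p^w<0$, one of the two constraints of pair $p$ has $\lambda^H>0$, and therefore $\lambda^G=0$. So at most one form of each pair is used.

If $\xi_j=1$, then $y_j^u>0$. Thus $u_j$ is used and $V_{\neg\xi_j}$ is not. In the same way, $V_{\xi_j}$ is not used if $\xi_j=0$. Consequently, there is a $\zeta$ such that all literals whose form is used are true under $(\xi,\zeta)$. Finally, $y_c^v>0$ shows that every clause $c$ contains such a literal. This contradicts the choice of $\xi$. □

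The matching upper bound rests on the existence of short uncovered vectors.

**Lemma 5.1.** *Let a finite list of rational vectors in $\mathbb R^n$ be given, and let $\mathscr P$ be a union of convex cones generated by sublists. If $\mathscr P\ne\mathbb R^n$, there is a rational $y\notin\mathscr P$ whose size is polynomial in $n$ and the size of the list.*

*Proof.* Add the unit vectors to the list, and consider all hyperplanes spanned by its members. By Cramer's rule, they have integer normals $\nu$ of polynomial size. Their union contains the boundary of each of the cones. Thus each open cell of the arrangement is either contained in $\mathscr P$ or disjoint from it.

The complement of $\mathscr P$ is open and non-empty, so it contains a cell. Orient the normals so that this cell is $\{y\mid\nu^Ty>0\text{ for all }\nu\}$. The polyhedron $\{y\mid\nu^Ty\ge1\text{ for all }\nu\}$ is non-empty and contains no line. Any of its vertices solves $n$ independent equations $\nu^Ty=1$, and so has polynomial size. □

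**Corollary 5.1.** *On $\mathcal Q$, deciding regularity or MPVC-CCP is $\Pi_2^p$-complete. More generally, every condition that is implied by MPVC-CCP and guarantees T-stationarity of local minima is $\Pi_2^p$-hard on $\mathcal Q$.*

*Proof.* By Theorem 5.1 and Lemma 3.1, such a condition holds for the constructed system if and only if $\Phi$ is true.

By Lemma 5.1, $\mathscr P_M=\mathbb R^n$ if and only if for every $y$ of polynomial size there is an $A$ with $y\in K_A$. The last test is a linear program, which gives membership in $\Pi_2^p$. □

A condition requiring a polynomial-time test to succeed for all partitions lies in coNP. If it requires success for some partition, it lies in NP. Unless the polynomial hierarchy collapses, neither kind can lie between MPVC-CCP and regularity.

Unless $\mathrm P=\mathrm{NP}$, T-stationarity cannot be replaced by W-stationarity in Corollary 5.1. Indeed, the vectors (1) form a single finitely generated convex cone, and linear programming decides whether it equals $\mathbb R^n$.

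## 6 Complementarity and Switching Constraints

We now replace the vanishing constraints in Definition 3.4 by complementarity constraints $0\le G_i\perp H_i\ge0$, or by switching constraints $G_iH_i=0$ [16]. M-stationarity at $0$ means that $-\nabla f(0)$ belongs to

$$\mathscr P:=C+\sum_{i=1}^q\{\alpha\nabla G_i+\beta\nabla H_i\mid(\alpha,\beta)\in D\}.$$

Here $D=\{\alpha\beta=0\}\cup\mathbb R_-^2$ for complementarity and $D=\{\alpha\beta=0\}$ for switching. As in Lemma 3.1, regularity and the analogue of MPVC-CCP both mean $\mathscr P=\mathbb R^n$.

**Theorem 6.1.** *For these classes, deciding regularity is $\Pi_2^p$-complete with complementarity constraints and NP-complete with switching constraints.*

The device of Example 2 is no longer available, because both gradients may now be used with either sign. The following lemma replaces it. For $j\in\{1,2,3,4\}$, let $j'$ be the other element of the pair $\{1,2\}$ or $\{3,4\}$ that contains $j$. Set

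$$\gamma^j:=(1,1,1,1)-e_{j'},\qquad z^j:=(2,2,2,2)+e_j-e_{j'}.$$

**Lemma 6.1.** *Let $D=\{\alpha\beta=0\}\cup\mathbb R_-^2$ and $F_j:=(D\times D)+\mathbb R\gamma^j$. The four sets $F_j$ cover $\mathbb R^4$, and $z^j\in F_i$ only if $i=j$.*

*Proof.* Let $y_j$ be a largest coordinate of $y$. In $y-y_j\gamma^j$, coordinate $j$ vanishes and both coordinates of the other pair are non-positive. So $y\in F_j$.

Suppose that $z^j-t\gamma^i\in D\times D$. Its coordinate $i'$ is positive, so its coordinate $i$ vanishes and $t=z_i^j$. If $i=j'$, the other pair of coordinates equals $(1,1)$. If $i\notin\{j,j'\}$, the other pair has entries $1$ and $-1$. Neither belongs to $D$. □

*Proof of Theorem 6.1.* **Complementarity.** The set $\mathscr P$ is a union of $3^q$ finitely generated convex cones, so Lemma 5.1 gives membership in $\Pi_2^p$.

For hardness, let $\Phi$ be as in Theorem 5.1. Adding a dummy variable if necessary, split the universal variables into blocks of two. Number the four values of a block by $j=1,\dots,4$. We use three kinds of coordinates:

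- a copy of $\mathbb R^4$ for each block $b$;
- *test* coordinates, one for each clause and two for each triple $(b,j,\pm)$, the latter labelled by the two literals that express that block $b$ has value $j$;
- a *private* coordinate $w_p$ for each pair in the list (6) below.

Let $E_{b,j,\pm}$ be the sum of the two unit vectors of the triple $(b,j,\pm)$. For a literal $\ell$, let $V_\ell$ be the sum of the unit vectors of the clauses containing $\ell$ and of the test coordinates labelled $\ell$. Write $\gamma_b^j$ for $\gamma^j$ placed in block $b$. Consider the pairs of vectors

$$(V_\chi,V_{\neg\chi})\ \text{ for each variable }\chi\text{ of }\Phi,\qquad(\pm\gamma_b^j,\ E_{b,j,\pm})\ \text{ for each triple}. \tag{6}$$

The $p$-th pair $(a,a')$ gives a complementarity constraint with gradients $a+e_{w_p}$ and $a'+e_{w_p}$. Each block gets two more, with gradients $(e_1,e_2)$ and $(e_3,e_4)$, which contribute $D\times D$. For each test or private coordinate, add a linear inequality whose gradient is the negative unit vector.

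Assume that $\Phi$ is true and let $y$ be arbitrary. By Lemma 6.1, block $b$ of $y$ lies in $(D\times D)+t_b\gamma^{j(b)}$ for some $t_b$ and $j(b)$. The values $j(b)$ define $\xi$, which we extend to a satisfying assignment. In (6), select the vectors of the true literals, both vectors $\pm\gamma_b^{j(b)}$, and the vectors $E_{b,j,\pm}$ for $j\ne j(b)$.

Give each selected gradient the coefficient $R$, except that of $+\gamma_b^{j(b)}$, which gets $R+t_b$. Give the other gradients from (6) the coefficient $0$. The blocks of $y$ can then be matched exactly using $D\times D$. Each test or private coordinate receives at least $R-\max_b|t_b|$. For large $R$ this exceeds the corresponding entry of $y$, and the linear inequalities remove the excess. Thus $y\in\mathscr P$.

Conversely, assume that $\mathscr P=\mathbb R^n$, and let $\xi$ have block values $j(b)$. Take a representation of the vector with blocks $z^{j(b)}$, test coordinates $1$ and private coordinates $0$. The coordinate $w_p$ shows that the coefficients $(\alpha,\beta)\in D$ of pair $p$ satisfy $\alpha+\beta\ge0$. Hence they are non-negative and at most one is positive.

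We may therefore choose an assignment that makes true every literal with a positive coefficient. The clause coordinates show that it satisfies $\varphi$. Let $i(b)$ be its value on block $b$.

If $\pm\gamma_b^j$ has a positive coefficient, then $E_{b,j,\pm}$ has coefficient $0$. The two test coordinates of this triple then force both of their literals to have positive coefficients, so $j=i(b)$. It follows that $z^{j(b)}\in F_{i(b)}$, and Lemma 6.1 gives $i(b)=j(b)$. The assignment thus extends $\xi$, and $\Phi$ is true.

**Switching.** Here $\mathscr P$ is a union of $2^q$ cones $K=C+U$, where $U$ is a subspace. Let $c_1,\dots,c_s$ generate $C$, and set $\bar c=\sum_ic_i$. If $-\bar c\in K$, then $-c_i=-\bar c+\sum_{j\ne i}c_j\in K$ for all $i$, so $K$ is a subspace.

Hence a small ball around $-\bar c$ meets only those cones $K$ that are subspaces. Finitely many proper subspaces cannot cover a ball. So $\mathscr P=\mathbb R^n$ if and only if one of the cones equals $\mathbb R^n$, and the problem is in NP.

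For hardness, take a 3-CNF and one coordinate per clause. Let $C$ be the non-positive orthant. For each variable, use a switching constraint whose gradients are the clause incidence vectors of its two literals. A satisfying assignment selects a cone equal to $\mathbb R^n$. Conversely, in a representation of $(1,\dots,1)$, the literals with positive coefficients are consistent and meet every clause. □

## 7 Conclusion

The description of M-stationarity in [8] can always be reduced to $\min\{2^q,2^n\}$ programs, and to one program for local minima under MPVC-wGCQ. Under the weakest constraint qualification, the general bound is exact for $q<n$ and tight within a factor of two otherwise. On the class $\mathcal Q$, recognizing this qualification, or MPVC-CCP, is complete for the second level of the polynomial hierarchy.

We have not closed the factor of two in Corollary 4.1 for $q\ge n$. The hardness results are worst-case statements about degenerate systems, and they leave open the complexity of regularity for structured models such as truss design.
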